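\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\BQL}{\mathsf{BQL}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\smat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\title{A Space Dichotomy for Well-Conditioned Linear Systems\\ Built from Floating Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

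\begin{document}
\maketitle

\begin{abstract}
Fix a finite family of integer equation templates, or elements, on vector-valued unknowns. Assume that it contains the Laplacian equation $x_u=x_v$, and that its elements are floating: no element by itself restricts the value of a single unknown. We study least squares problems made of weighted copies of these elements and of equations that ground an unknown, with polynomially bounded weights, condition number and inverse accuracy. For every such family, we prove that the problem either is solvable in deterministic space $O(\log n\log\log n)$, or is as hard as solving all polynomially conditioned linear systems, and hence complete for quantum logspace. An algebraic criterion separates the two cases. For example, $x_u=\smat2102x_v$ is on the easy side and $x_u=\smat1101x_v$ is on the hard side.
\end{abstract}

\section{Introduction}
Given a matrix $B$ and a vector $b$, we want to approximate the least squares solution $B^+b$ using little memory. Suppose that the entries, the condition number and the inverse accuracy are polynomially bounded. The best known deterministic space bound is $O(\log^2 n)$, and it comes from parallel algorithms for exact inversion \cite{Csanky}. Ta-Shma \cite{TaShma} solved the problem in quantum logspace, $\BQL$, and it is complete for that class \cite{FL,FR}. Undirected Laplacian systems need much less. Doron, Le Gall and Ta-Shma \cite{DLT} solved them in probabilistic logspace, and Murtagh, Reingold, Sidford and Vadhan \cite{MRSV} in deterministic space $O(\log n\log\log n)$. The second bound extends to Eulerian graphs \cite{AKMPSV}. A recent preprint \cite{OpenAI}, which we do not use, shows $\mathsf L=\mathsf{BPL}$.

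How far do such solvers extend? Nearly linear \emph{time} extends to factored symmetric M-matrices \cite{DS} and to connection Laplacians \cite{KLPSS}. On the other hand, Kyng and Zhang \cite{KZ} reduced general systems to 2-commodity Laplacians, to 2D truss stiffness matrices and to total variation matrices, and Ding et al.\ \cite{DKPZ} reduced them to Laplacians of simplicial complexes. Huang \cite{Huang} implemented the reductions of Kyng and Zhang in $\mathsf{TC}^0$, so their three classes are also as hard as general systems in \emph{space}. These results treat one class at a time. We look for a rule that determines the space complexity of a class from its defining equations.

\subsection{Our results}
Each vertex carries an unknown in $V=\RR^d$, where $d$ is a constant. An \emph{element} is an equation $P_1x_1+\dots+P_kx_k=0$, where the $P_i$ are integer matrices with $d$ columns. Its \emph{relation} is its solution space $R\subseteq V^k$. The element is \emph{floating} if $R$ projects onto $V$ in each of its $k$ positions.

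Every element satisfied by constant vectors is floating, and this includes multi-commodity, truss and total variation elements. So is every equation $x_2=gx_1$ with $g$ invertible, and so is every scalar equation that involves at least two vertices.

A \emph{family} $\Gamma$ is a finite set of floating elements that contains the Laplacian element $x_1-x_2=0$. A \emph{$\Gamma$-matrix} is given by a list of block rows. Each block row is either $w\sum_iP_ix_{u_i}$ for an element of $\Gamma$ and vertices $u_i$, or a \emph{grounding row} $wx_u$. The weights $w$ are positive integers.

The input of $\Solve(\Gamma)$ is a $\Gamma$-matrix $B$, an integer vector $b$, and a number $N$ in unary. We are promised that $N$ bounds the length of the list, the dimensions, the absolute values of all weights and entries, and the ratio between the largest and the smallest nonzero singular value of $B$. The output is a vector $x$ with $\|x-B^+b\|\le1/N$. We write $\Solve(\cG)$ for the same problem on arbitrary integer matrices.

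\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of floating elements that contains the Laplacian element.
\begin{enumerate}[(i)]
\item If $\Gamma$ is tame (Definition~\ref{def:tame}), then $\Solve(\Gamma)$ is in deterministic space $O(\log N\log\log N)$.
\item Otherwise $\Solve(\cG)$ reduces to $\Solve(\Gamma)$ in logspace, with a single call to the solver.
\end{enumerate}
\end{theorem}

In the second case $\Solve(\Gamma)$ is $\BQL$-complete, in the sense that it can be solved in quantum logspace and every promise problem in $\BQL$ reduces to it in logspace \cite{TaShma,FL,FR}. Thus, unless $\BQL$ can be simulated in space $O(\log N\log\log N)$, the tame families are exactly the families with a solver in that space.

To state the criterion, let $R_{ij}\subseteq V^2$ be the projection of a relation $R$ to positions $i\ne j$. Call $R$ \emph{pairwise} if it contains every $x$ that satisfies $(x_i,x_j)\in R_{ij}$ for all $i\neq j$. The spaces $R_{ij}$ that come from elements of $\Gamma$ are its \emph{links}. For a link $S$ and a subspace $K\subseteq V$ put
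\[
S(K)=\{b:(a,b)\in S\text{ for some }a\in K\},\qquad K_S=\{a:(a,0)\in S\}.
\]
Because elements are floating, $S$ induces an isomorphism $S_K:V/K\to V/S(K)$ whenever $K\supseteq K_S$. We call it a \emph{move} from $K$ to $S(K)$. Its inverse is also a move. The \emph{holonomy group} $H_K\subseteq\mathrm{GL}(V/K)$ consists of all compositions of moves that lead from $K$ back to $K$.

A \emph{lattice of subspaces} contains $0$ and $V$ and is closed under sum and intersection. We require its members to have bases with real algebraic entries. A member $K\ne V$ is \emph{irreducible} if it is not the intersection of two strictly larger members.

\begin{definition}\label{def:tame}
A family $\Gamma$ is \emph{tame} if all its relations are pairwise and there is a distributive lattice of subspaces $\cL$ with the following properties.
\begin{itemize}
\item $S(K)\in\cL$ for every link $S$ and every $K\in\cL$.
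\item For every irreducible $K\in\cL$, the group $H_K$ is a \emph{dilation group}. That is, there are a nilpotent map $Z$ and a compact group $\cC$ commuting with $Z$, such that each member of $H_K$ equals $Ue^{t(I+Z)}$ for some $U\in\cC$ and $t\in\RR$.
\end{itemize}
\end{definition}

The last condition allows a cycle of equations to rotate and rescale a vector. It allows the cycle to shear the vector only in fixed proportion to the logarithm of the rescaling. Here are some special cases. In each of them the family also contains the Laplacian element.

\begin{corollary}\label{cor:ex}
\begin{enumerate}[(i)]
\item A family of multi-commodity elements $W(x_1-x_2)=0$ is tame if and only if the kernels of the matrices $W$ generate a distributive lattice.
\item The family given by one equation $x_2=gx_1$, with $g$ rational and invertible, is tame if and only if $g$ has no Jordan block of size at least two whose eigenvalue has modulus one.
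\item The equations with $g=\smat2102$ and with $g=3I$ each give a tame family, but the family containing both is not tame.
\end{enumerate}
\end{corollary}

The 2-commodity class of \cite{KZ,Huang} falls on the hard side of (i), since three distinct lines in a plane are not distributive. Parts (ii) and (iii) show a second source of hardness, which we exploit with gadgets of polynomial size.

\paragraph*{Techniques and related ideas.}
The theorem is modeled on Schaefer's dichotomy for constraint satisfaction \cite{Schaefer}. Pairwise relations and distributivity play a similar role over finite domains \cite{BP,DL}. Our algorithm replaces each element by a simpler one with the same kernel, as in finite element preconditioning \cite{BHV}. It removes shears using a version of the map $y\mapsto y\log|y|$ of Kalton and Peck \cite{KP}. It then removes rotations and rescalings by passing to a covering graph, which extends Gremban's double cover \cite{Gremban} in the manner of Maharam's extension \cite{Maharam}. For hardness, we express a general system by additions, following \cite{KZ}. The main work is to find an addition gadget in every family that is not tame.

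\section{Reductions to Laplacians: the basic parts}
Constants may depend on $\Gamma$, and \emph{polynomial} means $N^{O(1)}$. An error is \emph{negligible} if it can be made smaller than any fixed inverse polynomial by increasing polynomial parameters. To \emph{approximate} means to compute with negligible error. The fixed matrices used by our algorithms have real algebraic entries. These entries, and the logarithms and exponentials we need, can be approximated in logspace.

We identify a quadratic form with its symmetric matrix, and write $\Phi\approx\Psi$ if each form is at most a constant times the other. For fixed positive semidefinite forms, $\ker\Psi\subseteq\ker\Phi$ implies $\Phi=O(\Psi)$. \emph{Small space} means deterministic space $O(\log N\log\log N)$.

\begin{fact}[\cite{MRSV}]\label{fact:lap}
\begin{enumerate}[(i)]
\item For a connected undirected graph of polynomial size with polynomial integer weights, the pseudoinverse of the Laplacian can be approximated in small space.
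\item Let $Q$ be a given positive definite matrix whose dimension, norm and inverse norm are polynomial. Suppose that $X\preceq Q^{-1}\preceq(\log N)^{O(1)}X$ and that $X$ can be approximated in small space. Then so can $Q^{-1}$.
\end{enumerate}
\end{fact}

Part (ii) is Richardson iteration. One sums $(\log N)^{O(1)}$ terms of $\sum_i(I-XQ)^iX$, and computes each term by a product tree of depth $O(\log\log N)$.

The reduction passes through the following classes of forms.

\begin{definition}
A \emph{graph form} on a fixed Euclidean space $Y$ is a form
\[
E(y)=\sum_{e=(p,q)}w_e\|y_q-g_ey_p\|^2+\sum_p\omega_p\|y_p\|^2,\qquad y_p\in Y,
\]
with polynomially many nodes and edges, in which all $w_e$ and $\omega_p$ lie between $N^{-O(1)}$ and $N^{O(1)}$. It is a \emph{similarity form} if $g_e=\lambda_eU_e$ for every edge, where $\lambda_e$ lies in the same range and $U_e$ belongs to a fixed finite set of orthogonal matrices.
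\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item The inverse of a similarity form can be approximated in small space.
\item Let a compact group $\cC$ and a nilpotent map $Z$ on $Y$ commute, and let both preserve a subspace $F$. Let $E$ be a graph form whose maps $g_e$ come from a fixed finite set of maps $Ue^{t(I+Z)}$ with $U\in\cC$. Let $\bar E$ be the corresponding graph form on $Y/F$. Then every assignment $\bar y$ with values in $Y/F$ has a lift $y$ with $E(y)\le(\log N)^{O(1)}\bar E(\bar y)$.
\end{enumerate}
\end{lemma}

\paragraph*{From similarity forms to Laplacians}
\begin{proof}[Proof of Lemma~\ref{lem:basic}(i)]
Round each $\lambda_e$ to an integer power of $e^\gamma$, for a small inverse polynomial $\gamma$. Since $E\succeq N^{-O(1)}I$, this changes $E^{-1}$ negligibly.

Replace each term $w\|y_q-\lambda Uy_p\|^2$ by two arcs. The arc $q\to p$ has conductance $w$ and multiplier $\lambda U$. The arc $p\to q$ has conductance $w\lambda^2$ and multiplier $\lambda^{-1}U^{-1}$. So if an arc $\alpha$ has conductance $c_\alpha$ and multiplier $\lambda_\alpha U_\alpha$, its reverse has conductance $c_\alpha\lambda_\alpha^2$. Let $d_q$ be $\omega_q$ plus the total conductance leaving $q$. Then
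\[
(Ey)_q=d_qy_q-\sum_{\alpha:q\to p}c_\alpha\lambda_\alpha U_\alpha y_p .
\]

Consider the walk $(X_k)$ that, at $q$, takes the arc $\alpha$ with probability $c_\alpha/d_q$ and dies with probability $\omega_q/d_q$. Write the product of its first $k$ multipliers, in order, as $\rho_kU^{(k)}$ with $U^{(k)}$ orthogonal. Put $\rho_k=0$ after death. The Neumann series for $E^{-1}$ is
\begin{equation}\label{eq:walk}
(E^{-1})_{qp}=\frac1{d_p}\sum_{k\ge0}\EE_q\big[\rho_kU^{(k)};\,X_k=p\big].
\end{equation}
Reversing each path gives
\[
\EE_q[\rho_k^2;\,X_k=p]=\frac{d_p}{d_q}\Pr\nolimits_p[X_k=q].
\]
Hence $\EE_q[\rho_k^2]\le\beta$ for a polynomial $\beta$ that does not depend on $k$ or $q$. By Cauchy--Schwarz, $\EE_q[\rho_k]\le(\beta\Pr[\text{alive at time }k])^{1/2}$. Each step kills the walk with probability at least $N^{-O(1)}$. So \eqref{eq:walk} converges, and its terms beyond some polynomial $T$ are negligible.

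Next, discard the walks for which $\rho_k$ leaves $[1/\tau,\tau]$. The probability of exceeding $\tau$ by time $T$ is at most $T\beta/\tau^2$. By Cauchy--Schwarz, such walks contribute at most $\beta\sqrt T/\tau$ to each expectation in \eqref{eq:walk}. By the Markov property, walks that drop below $1/\tau$ contribute at most $\sqrt\beta/\tau$. Both contributions are negligible for a large polynomial integer $\tau$.

We track rotations on an integer grid. Let $m=\dim Y$. The matrix $U_\alpha^\top$ is a product of a constant number of elementary shears and at most one sign change. Rounding the increment in each shear gives a logspace computable bijection $\pi_\alpha$ of $\ZZ^m$, with $\|\pi_\alpha(z)-U_\alpha^\top z\|=O(1)$ for $\|z\|=O(\tau)$. We do this for one arc of each pair, and use $\pi_\alpha^{-1}$ for its reverse.

Build a graph on a sink $s$ and all triples $(q,j,z)$ with $j\in\ZZ$, $e^{\gamma j}\in[1/\tau,\tau]$, $z\in\ZZ^m$ and $\|z\|\le2\tau$. An arc $\alpha:q\to p$ with $\lambda_\alpha=e^{\gamma j_\alpha}$ contributes conductance $c_\alpha e^{-2\gamma j}$ from $(q,j,z)$ to $(p,j+j_\alpha,\pi_\alpha(z))$. Its reverse contributes
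\[
c_\alpha\lambda_\alpha^2e^{-2\gamma(j+j_\alpha)}=c_\alpha e^{-2\gamma j}
\]
in the opposite direction, so the graph is \emph{undirected}. If the target triple is out of range, use an edge to $s$ instead. Also join $(q,j,z)$ to $s$ with conductance $\omega_qe^{-2\gamma j}$.

Start the random walk on this graph at $(q,0,\tau\mathbf e_i)$, where $\mathbf e_i$ is a coordinate vector, and stop it at $s$. Its first coordinate follows $(X_k)$, and $e^{\gamma j}=\rho_k$. Moreover, $z/\tau$ is within $O(k/\tau)$ of the $i$-th row of $U^{(k)}$. In particular $z$ stays in range up to time $T$. So, up to a negligible error, the $i$-th row of \eqref{eq:walk} is
\[
\frac1{d_p}\sum_{j,z}\EE[\text{number of visits to }(p,j,z)]\;e^{\gamma j}z/\tau .
\]
The expected number of visits to $v$ from $u$ is $\deg(v)(\mathbf e_u-\mathbf e_s)^\top L^+(\mathbf e_v-\mathbf e_s)$, where $L$ is the Laplacian. The graph has polynomial size, and its conductances can be scaled and rounded to polynomial integers with negligible effect. Fact~\ref{fact:lap}(i) completes the proof.
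\end{proof}

\paragraph*{From a quotient to the whole space}
\begin{example}
Let $g=\smat2102$. Modulo the first coordinate, $g$ is multiplication by $2$. No linear lift from this quotient commutes with $g$. The nonlinear lift $\sigma(y)=(\frac12y\log_2|y|,\,y)$ does, since $\sigma(2y)=g\sigma(y)$. Its derivative is $O(\log N)$ for $N^{-O(1)}\le|y|\le1$. Such lifts appear only in the analysis, and the algorithm never evaluates them.
\end{example}

\begin{proof}[Proof of Lemma~\ref{lem:basic}(ii)]
Changing the fixed norms costs only constant factors. Take a $\cC$-invariant Euclidean norm on $Y/F$, and replace its square by $\sum_{i\ge0}4^i\|Z^ia\|^2$. The new norm is still $\cC$-invariant, and now $\|Z\|\le1/2$.

For $a\ne0$, the derivative of $\ln\|e^{-h(I+Z)}a\|$ with respect to $h$ lies in $[-3/2,-1/2]$. So there is a unique $h=h(a)$ with $\|e^{-h(I+Z)}a\|=1$. This function is smooth, and
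\[
|h(a)|\le2\big|\ln\|a\|\big|,\qquad h(Ue^{t(I+Z)}a)=h(a)+t .
\]
By averaging over $\cC$, choose a linear section $s:Y/F\to Y$ that commutes with $\cC$. Define
\[
\sigma(a)=e^{h(a)Z}\,s\,e^{-h(a)Z}a,\qquad\sigma(0)=0 .
\]
Then $\sigma(a)$ is a lift of $a$, and $\sigma$ commutes with every map $Ue^{t(I+Z)}$.

Differentiating the commutation relation shows that $\sigma'(a)=e^{hZ}\sigma'(a_0)e^{-hZ}$, where $h=h(a)$ and $a_0$ is a unit vector. Since $Z$ is nilpotent, both $\|\sigma'(a)\|$ and $\|\sigma(a)\|/\|a\|$ are bounded by a polynomial in $|\ln\|a\||$.

Fix an inverse polynomial $\eta$, and let $\|a\|,\|b\|=O(1)$. Integrate $\sigma'$ along the part of the segment from $a$ to $b$ that lies outside the ball of radius $\eta$, and use the bound on $\|\sigma\|$ inside the ball. This gives
\begin{equation}\label{eq:lip}
\|\sigma(a)-\sigma(b)\|\le(\log N)^{O(1)}\big(\|a-b\|+\eta\big).
\end{equation}

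By scaling we may assume $\sum_p\|\bar y_p\|^2=1$, so that $\bar E(\bar y)\ge N^{-O(1)}$. Put $y_p=\sigma(\bar y_p)$. Then $y_q-g_ey_p=\sigma(\bar y_q)-\sigma(g_e\bar y_p)$, so \eqref{eq:lip} bounds every term of $E(y)$. For small enough $\eta$, the weighted sum of the terms $\eta^2$ is at most $\bar E(\bar y)$.
\end{proof}

\section{Main reduction for tame families}
We use the following standard properties of lattices here and in the next section.

\begin{fact}[\cite{Birkhoff}]\label{fact:lat}
A distributive lattice is finite if it is finitely generated or if its chains have bounded length. The following statements and their duals hold in a finite distributive lattice.
\begin{enumerate}[(i)]
\item Each member is the meet of the meet-irreducible members above it.
\item If a meet lies below a meet-irreducible member, then so does one of its factors.
\item The lattice is isomorphic to the lattice of down-sets of its join-irreducible members.
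\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The nonzero singular values of $B$ are at least $1/N$. So for a small inverse polynomial $\delta$, the vector $Q^{-1}B^\top b$ approximates $B^+b$, where $Q=B^\top B+\delta I$. By Fact~\ref{fact:lap}(ii), it suffices to find a form within a factor $(\log N)^{O(1)}$ of $Q$ whose inverse can be approximated in small space.

Let $\cL$ be as in Definition~\ref{def:tame}. It is finite. For each irreducible $K$ there is a least member $K^+$ that strictly contains $K$. Put $A_K=K^+/K$, and call $\dim V/K$ the \emph{level} of $K$. A link $S$ maps the members above $K_S$ isomorphically onto the members above $S(0)$. Here $K_S\in\cL$, because the converse of a link is a link. Hence moves preserve irreducibility and level, and $S_K$ maps $A_K$ onto $A_{S(K)}$.

\paragraph*{From $\Gamma$-matrices to graph forms.}
For each vertex $u$ and irreducible $K$, create a node $p=(u,K)$ with value $y_p=x_u+K\in V/K$. Consider a block row with weight $w$, relation $R$ and vertices $u_1,\dots,u_k$. For each link $S=R_{ij}$ and each irreducible $K\supseteq K_S$, add an edge from $(u_i,K)$ to $(u_j,S(K))$ with weight $w^2$ and map $S_K$. Let $\omega_{(u,K)}$ be $\delta$ plus the sum of the squared weights of the grounding rows at $u$.

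The space $K_S$ is the intersection of the irreducible members above it, and $R$ is pairwise. So the edge terms created for one element have common kernel $R$. Similarly, the intersection of all irreducible members is $0$. Therefore, for any fixed choice of norms,
\[
Q\approx Q_1+\dots+Q_d,
\]
where $Q_\ell$ is the sum of the edge and node terms of level $\ell$. These forms are still coupled, because the values $y_{(u,K)}$ for different $K$ are not independent.

In each class of irreducible members connected by moves, choose a representative $K_0$. Identify every $V/K$ in the class with $Y=V/K_0$ by a fixed composition of moves. All edge maps then lie in $H_{K_0}$, and all the spaces $A_K$ become one invariant subspace $A\subseteq Y$.

Let $Z$ and $\cC$ describe the dilation group $H_{K_0}$. If all its members have $t=0$, take $Z=0$. Otherwise $e^{tZ}$, for some $t\ne0$, is the unipotent Jordan factor of a member $g$. It is then a polynomial in $g$, so $Z$ preserves $A$. Shrink $\cC$ to the closure of the group of factors $U$ that occur. Then $\cC$ also preserves $A$.

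Give $Y$ a $\cC$-invariant inner product, and put
\[
F_j=A\cap\ker Z^j,\qquad 0=F_0\subseteq F_1\subseteq\dots\subseteq F_d=A .
\]
On $F_j/F_{j-1}$ the map $Z$ vanishes, so every edge map acts there as a scalar times an orthogonal map. The spaces $F_j$ and the factors $U$ are algebraic, as they come from Jordan decompositions of algebraic matrices. So the inner product can be chosen algebraic too.

For $1\le j\le d+1$, let $Q_{\ell,j}$ be the form $Q_\ell$ with all norms measured in $Y/F_{j-1}$. Then $Q_{\ell,j}\le Q_{\ell,1}=Q_\ell$, and so
\begin{equation}\label{eq:sum}
Q\approx\sum_{\ell=1}^d\sum_{j=1}^dQ_{\ell,j}.
\end{equation}

\paragraph*{From graph forms to a triangular system.}
Let $V_\ell$ be the intersection of the irreducible members of level at most $\ell$. Thus $V_0=V$ and $V_d=0$. We claim that reduction modulo each $K$ gives an isomorphism
\begin{equation}\label{eq:iso}
V_{\ell-1}/V_\ell\;\cong\bigoplus_{K\text{ irreducible of level }\ell}A_K .
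\end{equation}
The space $K^+$ is an intersection of irreducible members of lower level. So $V_{\ell-1}\subseteq K^+$, and the map is well defined. It is injective by the definition of $V_\ell$.

For surjectivity, fix $K$ of level $\ell$, and let $J$ be the intersection of all the other irreducible members of level at most $\ell$. By dimension, none of them lies in $K$. By Fact~\ref{fact:lat}(ii), neither does $J$. Hence $J+K=K^+$. So $J$ maps onto $A_K$, and it maps to zero in the other summands. This proves \eqref{eq:iso}.

Choose a complement of $V_\ell$ in $V_{\ell-1}$, and identify it with the right side of \eqref{eq:iso}. Split each $A_K$ into the orthogonal complements of $F_{j-1}$ in $F_j$. Doing this at every vertex divides the unknowns into blocks $(\ell,j)$. Order the blocks by increasing $\ell$, and then by decreasing $j$. They have three properties.
\begin{enumerate}[(a)]
\item $Q_{\ell,j}$ depends only on block $(\ell,j)$ and on earlier blocks.
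\item The restriction of $Q_{\ell,j}$ to block $(\ell,j)$ is a direct sum of similarity forms.
\item For any values of the earlier blocks, the minimum of $Q_{\ell,j}$ over block $(\ell,j)$ is at most $\Lambda$ times the sum of the earlier terms of \eqref{eq:sum}, where $\Lambda=(\log N)^{O(1)}$.
\end{enumerate}
Properties (a) and (b) hold by construction.

For (c), the earlier blocks determine each $y_p$ of level $\ell$ modulo $F_j$. By \eqref{eq:iso}, varying block $(\ell,j)$ produces all lifts of these values to $Y/F_{j-1}$, independently at different nodes. Lemma~\ref{lem:basic}(ii) therefore bounds the minimum by $(\log N)^{O(1)}Q_{\ell,j+1}$. If $j<d$, then $Q_{\ell,j+1}$ is an earlier term.

If $j=d$, each edge term of $Q_{\ell,d+1}$ measures the violation of a link modulo $K^+$. It vanishes whenever the terms of the same row and link for all irreducible $K'\supseteq K^+$ vanish. Those terms have the same weight and lower level. The same holds for node terms. Hence $Q_{\ell,d+1}=O(Q_1+\dots+Q_{\ell-1})$, which proves (c).

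\paragraph*{From the triangular system to similarity forms.}
Number the blocks $x^1,\dots,x^{d^2}$ and the terms $Q^{(1)},\dots,Q^{(d^2)}$ in the above order. Let $D_i$ be the restriction of $Q^{(i)}$ to $x^i$. Completing the square gives a linear map $T_i$ with
\[
Q^{(i)}(x)=D_i(x^i+T_ix^{<i})+\min_{x^i}Q^{(i)} .
\]
Here $T_i$ is $D_i^{-1}$ times a submatrix of $Q^{(i)}$. Put $\hat Q(x)=\sum_iD_i(x^i+T_ix^{<i})$. By (c) and induction on the partial sums,
\[
\hat Q\le\sum_iQ^{(i)}\le(1+\Lambda)^{d^2}\hat Q .
\]

As a matrix, $\hat Q=(I+T)^\top D(I+T)$, where $D$ is block diagonal and $T$ is strictly block triangular. Since $(I+T)^{-1}=\sum_{i<d^2}(-T)^i$, we get $\hat Q^{-1}$ from the matrices $D_i^{-1}$ and explicit matrices by a constant number of sums and products. All these matrices have polynomial norm. By (b) and Lemma~\ref{lem:basic}(i), $\hat Q^{-1}$ can be approximated in small space.
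\end{proof}

\section{Hardness of the remaining families}
A \emph{gadget} is a form $F(x,x')=\|B(x,x')\|^2$, where $B$ is built like a $\Gamma$-matrix, its weights are arbitrary integer powers of two, and every vertex has a grounding row. The vector $x\in V^k$ holds the values of $k$ terminal vertices. Put $\bar F(x)=\min_{x'}F(x,x')$.

\begin{definition}
A sequence $\Phi_N$ of positive semidefinite forms on $V^k$ is \emph{realizable} if there are constants $c_1,c_2>0$ and a logspace machine with the following property. Given $N$ and $M$ in unary, it outputs a gadget whose weights and inverse weights are $(NM)^{O(1)}$, and for which
\[
c_1\Phi_N(x)\le\bar F(x)\le c_2\Phi_N(x)+\|x\|^2/M .
\]
A real algebraic subspace $R\subseteq V^k$ is \emph{expressible} if the constant sequence $\dist(x,R)^2$ is realizable.
\end{definition}

Realizable forms can be substituted into larger forms. Let $\Theta_N(x,x')$ be a logspace constructible sum of polynomially many terms. Suppose that each term comes from a fixed finite set of realizable sequences and has a weight between $N^{-O(1)}$ and $N^{O(1)}$. Suppose also that $\Theta_N(x,x')=\Omega(\Phi_N(x))$ for all $x'$, and that $\Theta_N(x,x')=O(\Phi_N(x))$ for some $x'$ of norm at most $N^{O(1)}\|x\|$. Then $\Phi_N$ is realizable: replace each term by its gadget, with $MN^{O(1)}$ in place of $M$, and ground any remaining vertices with tiny weights.

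In particular, the relations of $\Gamma$, the relation $x=0$ and the full spaces $V^k$ are expressible. Expressible relations are closed under products, intersections, permutations of positions, and projections.

\begin{definition}\label{def:adder}
The family $\Gamma$ \emph{has adders} if there are $\gamma>0$ and finitely many realizable sequences of forms on $V^3$ with the following properties. Their coefficients are polynomially bounded and can be approximated in logspace. For every large $N$, one of the forms, $\Phi$, has points $z,z^1,z^2,z^3$ of polynomial norm such that $z^i$ differs from $z$ only in position $i$, and
\[
\Phi(z)=1,\qquad\Phi(z^i)\le N^{-\gamma}\quad(i=1,2,3).
\]
\end{definition}

Theorem~\ref{thm:main}(ii) follows from the next lemma.

\begin{lemma}\label{lem:hard}
\begin{enumerate}[(i)]
\item If $\Gamma$ has adders, then $\Solve(\cG)$ reduces to $\Solve(\Gamma)$ in logspace with one call.
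\item If $\Gamma$ does not have adders, then it is tame.
\end{enumerate}
\end{lemma}

\paragraph*{From $\cG$ to adders}
\begin{proof}[Proof of Lemma~\ref{lem:hard}(i)]
Let $M$ be a parameter. An exhaustive logspace search over a grid of size $M^{O(1)}$ finds a form $\Phi$ and points as in Definition~\ref{def:adder}, with $\Phi(z)\in[1/2,2]$ and $\Phi(z^i)\le1/M$.

Put $\varphi(x)=z^\top\Phi x/\Phi(z)$, and write $\varphi(x)=\sum_i\varphi_i(x_i)$. Then $\varphi(z)=1$, and $\varphi^2\le2\Phi$ by Cauchy--Schwarz. So $\varphi(z-z^i)=1+O(M^{-1/2})$. The vector $v_i=(z-z^i)/\varphi(z-z^i)$ is supported in position $i$, and we also regard it as a vector in $V$. It satisfies $\varphi_i(v_i)=1$ and $\Phi(v_i-z)=O(1/M)$.

If $\alpha_1+\alpha_2+\alpha_3=0$, then $\sum_i\alpha_iv_i=\sum_i\alpha_i(v_i-z)$. Realizing $\Phi$ accurately enough thus gives a gadget of size $M^{O(1)}$ with
\begin{align}
\bar F(x_1,x_2,x_3)&=\Omega\big((\varphi_1(x_1)+\varphi_2(x_2)+\varphi_3(x_3))^2\big)&&\text{for all }x,\label{eq:sound}\\
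\bar F(\alpha_1v_1,\alpha_2v_2,\alpha_3v_3)&=O(\|\alpha\|^2/M)&&\text{if }\alpha_1+\alpha_2+\alpha_3=0.\label{eq:compl}
\end{align}

Now take an instance $(A,b,N)$ of $\Solve(\cG)$. For a large polynomial integer $L$, the solution $x^\circ$ of
\begin{equation}\label{eq:square}
(I+LA^\top A)\,x=LA^\top b
\end{equation}
is within $1/(2N)$ of $A^+b$. We rewrite \eqref{eq:square} using scalar unknowns of three types. Each equation will say that three unknowns, one of each type, sum to zero. Some unknowns will also be pinned to $0$ or $1$.

Take unknowns $o_1,o_2,o_3$, one of each type, pinned to $0$. Represent a quantity $\xi$ by six unknowns $\xi_i,\bar\xi_i$ of type $i$, for $i=1,2,3$, with the equations
\[
\xi_i+\bar\xi_j+o_k=0\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.
\]
These force all $\xi_i$ to have the same value and all $\bar\xi_i$ to have its negative. We can therefore express $\xi''=\xi'\pm\xi$. Introduce a quantity for each coordinate of $x$ and a quantity pinned to $1$. The coefficients of \eqref{eq:square} are polynomial integers, so each row becomes a chain of polynomially many partial sums, with both ends pinned to $0$.

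The new system has an exact solution with polynomial entries. Conversely, suppose that all its equations and pins hold to within $\eta$. Then \eqref{eq:square} holds to within $N^{O(1)}\eta$. As $I+LA^\top A\succeq I$, the represented vector is within $N^{O(1)}\eta$ of $x^\circ$.

Create a vertex for each scalar unknown and a copy of the gadget for each equation. Encode a value $\alpha$ of type $i$ by $\alpha v_i$, and decode by $\varphi_i$. Implement each pin by a grounding row of weight at least $\|\varphi\|$, whose target is a sufficiently fine rounding of $\alpha v_i$.

By \eqref{eq:compl}, the encoded exact solution extends to a vector with squared residual $N^{O(1)}/M$. The least squares solution does at least as well. By \eqref{eq:sound}, its decoded values satisfy all equations and pins to within $N^{O(1)}/\sqrt M$. These exponents do not depend on $M$, so a polynomial $M$ suffices.

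Finally, scale the instance to make it integral. Every vertex is grounded, so the condition number is polynomial. One call to $\Solve(\Gamma)$ with a large polynomial size parameter, followed by decoding, approximates $x^\circ$.
\end{proof}

\paragraph*{From exact relations to adders}
\begin{claim}\label{clm:pair}
If some expressible relation is not pairwise, and has at least two positions, then $\Gamma$ has adders.
\end{claim}
\begin{proof}
Take $z\notin R$ whose pairs all lie in the corresponding projections of $R$. Project to a minimal set of positions on which $z$ is outside the projection of $R$. At least three positions remain.

By minimality, for $i=1,2,3$ there is $z^i\in R$ that differs from $z$ only in position $i$. Subtract $z^1$ from all four points. They now vanish beyond the third position. Set those positions to zero in $R$, which gives an expressible relation $R'\subseteq V^3$. A multiple of $\dist(\cdot,R')^2$ satisfies Definition~\ref{def:adder}.
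\end{proof}

For the rest of the section, let $\cL$ be the set of subspaces $K\subseteq V$ for which the relation $a-b\in K$ is expressible. It contains $0$ and $V$. Parallel and series composition show that it is closed under intersection and sum.

It is also closed under links. Since a link $S$ projects onto $V$, we have $b-b'\in S(K)$ exactly when there are $a,a'$ with $(a,b),(a',b')\in S$ and $a-a'\in K$. Composing $S$ with equality modulo $S(K)$ expresses the move $S_K$. Hence, for $K\in\cL$ and $g\in H_K$, the relation $[b]=g[a]$ is expressible, where $[a]=a+K$.

\paragraph*{From words to forms}
\begin{claim}\label{clm:word}
Let $K\in\cL$.
\begin{enumerate}[(i)]
\item Let $w=g_L\cdots g_1$ be a word over a fixed finite subset of $H_K$, computable from unary $N$ in logspace. Suppose that all its subwords have polynomial norm. Then $\|w[a-b]\|^2$ is realizable.
\item Let $g\in H_K$, and let $\theta>0$ be a rational number that is not the modulus of an eigenvalue of $g$. Let $K'/K$ be the sum of the generalized eigenspaces of $g$ for eigenvalues of modulus less than $\theta$. Then $K'\in\cL$.
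\end{enumerate}
\end{claim}
\begin{proof}
For (i), put $a_0=a$ and $b_0=b$, and consider the form
\[
\|[a_L-b_L]\|^2+\beta\sum_{i=1}^L\Big(\|[a_i]-g_i[a_{i-1}]\|^2+\|[b_i]-g_i[b_{i-1}]\|^2\Big).
\]
The vectors $[a_L-b_L]$ and $w[a-b]$ differ by a signed sum of the $2L$ residuals, each multiplied by a subword. So for a large polynomial $\beta$ the form is at least $\|w[a-b]\|^2/2$. Making all residuals zero takes vectors of polynomial norm relative to $(a,b)$, and gives the value $\|w[a-b]\|^2$. Now apply substitution.

For (ii), given $M$, take $L$ to be a large constant times $\log M$. The form $\Psi(y)=\theta^{-2L}\|g^L[y]\|^2$ is $\Omega(\dist(y,K')^2)$ everywhere, and it is at most $\|y\|^2/M$ on $K'$. By (i), with $M$ in the role of $N$, we can realize $\Psi(a'-b)$. Add the Laplacian term $\|a-a'\|^2$. The sum is $\Omega(\dist(a-b,K')^2)$. Taking $a'-b$ to be the orthogonal projection of $a-b$ onto $K'$ gives the required upper bound.
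\end{proof}

\paragraph*{From separated words to adders}
The next claim is the main step. It says that, in the absence of adders, only boundedly many forms given by words can be polynomially far from each other.

\begin{claim}\label{clm:sep}
Let $K\in\cL$. Suppose that there are a finite subset of $H_K$ and a constant $a$ with the following property. For every fixed $r$, words $w_1,\dots,w_r$ over this subset can be computed from unary $N$ in logspace, such that for all large $N$:
\begin{itemize}
\item all their subwords, and the inverses of these subwords, have norm at most $N^a$;
\item $\|w_iw_j^{-1}\|\ge\sqrt N$ for $i\ne j$.
\end{itemize}
Then $\Gamma$ has adders.
\end{claim}
\begin{proof}
Let $m=\dim V/K$, and fix $r$ large in terms of $a$ and $m$. An \emph{expression} is a form on $V/K$ obtained from the generators $\|w_iy\|^2$ by the operations
\[
\Phi\vee\Psi=\Phi+\Psi,\qquad\Phi\wedge\Psi=(\Phi^{-1}+\Psi^{-1})^{-1}.
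\]
The second is the operation of Anderson and Duffin \cite{AD}. Its value at $y$ is the minimum of $\Phi(y_1)+\Psi(y_2)$ over $y_1+y_2=y$. The eigenvalues of a fixed expression lie between $\Omega(N^{-2a})$ and $O(N^{2a})$. By Claim~\ref{clm:word}(i) and substitution, every fixed expression is realizable as a form in the difference of two terminals. It can be approximated in logspace by fixed-point arithmetic, since all subwords have polynomial norm.

Define the \emph{gap} of a triple of expressions as
\[
\max_{y\ne0}\frac{\big((\Phi_3\vee\Phi_1)\wedge(\Phi_3\vee\Phi_2)\big)(y)}{\big(\Phi_3\vee(\Phi_1\wedge\Phi_2)\big)(y)} .
\]

\emph{A large gap gives an adder.} Suppose that the numerator is $1$ and the denominator is $\varepsilon\le1/4$ at $y$. Then $y=y_1+y_2$ with $\Phi_1(y_1)+\Phi_2(y_2)+\Phi_3(y)=\varepsilon$. Consider the realizable form
\[
\Phi(x_1,x_2,x_3)=\min_c\sum_{i=1}^3\Phi_i([x_i-c]).
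\]
Identify $V/K$ with a fixed complement of $K$, and take
\begin{equation}\label{eq:points}
z=(0,y,0),\qquad z^1=(y,y,0),\qquad z^2=(0,0,0),\qquad z^3=(0,y,y_1).
\end{equation}
The choices $c=y,0,y_1$ respectively show that $\Phi(z^i)\le\varepsilon$. If $c$ attains the minimum for $z$, then
\[
1\le(\Phi_1+\Phi_3)(c)+\Phi_2(y-c)+\Phi_3(y-c)\le3\Phi(z)+2\varepsilon .
\]
So $\Phi(z)\ge1/6$, and we can rescale the points to get $\Phi(z)=1$.

Enumerate the countably many triples of expressions. If there is $j$ such that, for every large $N$, one of the first $j$ triples has gap at least $N^{1/j}$, then $\Gamma$ has adders. We show that the alternative is impossible.

\emph{Small gaps give a distributive lattice.} If there is no such $j$, there is an infinite sequence of values of $N$ along which every triple has gap at most $N^{o(1)}$. Pass to a subsequence along which
\[
\nu(\Phi)=\lim\frac{\log\det\Phi}{\log N}
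\]
exists for every expression. Say that $\Phi$ is below $\Psi$ if $\Phi\preceq N^{o(1)}\Psi$ along this sequence, and identify expressions that are below each other. The result is a lattice with join $\vee$ and meet $\wedge$. It is distributive by the bound on the gaps, and it is finite by Fact~\ref{fact:lat}.

The function $\nu$ is strictly increasing on this lattice. Indeed, if $\Phi$ is below $\Psi$ and $\nu(\Phi)=\nu(\Psi)$, then all eigenvalues of $\Phi^{-1}\Psi$ are $N^{o(1)}$. The values of $\nu$ lie in an interval of length $4am$. Also,
\[
\nu(\Phi\vee\Psi)+\nu(\Phi\wedge\Psi)=\nu(\Phi)+\nu(\Psi),
\]
because $\Phi^{-1}+\Psi^{-1}=\Phi^{-1}(\Phi+\Psi)\Psi^{-1}$.

By Fact~\ref{fact:lat}(iii), we can therefore give positive weights to the join-irreducible members so that $\nu(\Phi)$ is a constant plus the weight of the down-set of $\Phi$. The \emph{distance} $\nu(\Phi\vee\Psi)-\nu(\Phi\wedge\Psi)$ is then the weight of the symmetric difference of two down-sets. It is also the limit of $\sum_\mu\log(2+\mu+\mu^{-1})/\log N$, where $\mu$ runs over the eigenvalues of $\Phi^{-1}\Psi$. So any two generators have distance at least $1$.

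\emph{The lattice has bounded width.} Any join of finitely many members equals the join of at most $m$ of them. To see this, write each form as a sum of $m$ squares of linear functionals, and choose $m$ of all these functionals with the largest absolute determinant. By Cramer's rule, every other functional is a combination of them with coefficients in $[-1,1]$. So the sum of the forms is within a constant factor of the sum of at most $m$ of them. The same choice of forms works for infinitely many $N$ in our sequence. The two joins thus have the same value of $\nu$, and so they are equal.

By the dual of Fact~\ref{fact:lat}(ii), an antichain of join-irreducible members now has size at most $m$. By Dilworth's theorem \cite{Dilworth}, the join-irreducible members split into at most $m$ chains. Map each member of the lattice to the weights of the intersections of its down-set with these chains. The image lies in $[0,4am]^m$, and distance becomes $\ell_1$ distance. This cube cannot contain $r$ points at pairwise distance at least $1$ when $r$ is large, a contradiction.
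\end{proof}

\paragraph*{From the absence of adders to tameness}
We need one result about matrix groups.

\begin{fact}[Conze and Guivarc'h \cite{CG}]\label{fact:distal}
Suppose that all eigenvalues of all members of a subgroup of $\mathrm{GL}_m(\RR)$ have modulus one. Then the group preserves a flag $0=Y_0\subset Y_1\subset\dots\subset Y_k=\RR^m$ and an inner product on each quotient $Y_i/Y_{i-1}$.
\end{fact}

For such a group, words of length $L$ in fixed generators have norm $O(L^m)$. If there are finitely many generators and they are real algebraic, then the flag and the inner products can be chosen real algebraic as well. Indeed, their existence with given dimensions is a first-order statement over a real closed field.

\begin{proof}[Proof of Lemma~\ref{lem:hard}(ii)]
Assume that $\Gamma$ has no adders. By Claim~\ref{clm:pair}, its relations are pairwise. (A floating relation with one position is all of $V$.)

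If $\cL$ were not distributive, it would have members $K_1,K_2,K_3$ and a vector
\[
y\in K_3\cap(K_1+K_2),\qquad y\notin(K_3\cap K_1)+(K_3\cap K_2).
\]
Write $y=y_1+y_2$ with $y_i\in K_i$. Consider the expressible relation ``there is $c$ with $x_i-c\in K_i$ for $i=1,2,3$''. It contains the points $z^1,z^2,z^3$ of \eqref{eq:points} but not $z$, which contradicts Claim~\ref{clm:pair}. So $\cL$ is distributive, and hence finite.

Let $K\in\cL$ be irreducible, and put $m=\dim V/K$. It remains to show that $H=H_K$ is a dilation group. This group is finitely generated, since there are only finitely many moves between members of $\cL$.

Suppose that some $g\in H$ had eigenvalues of two different moduli. Claim~\ref{clm:word}(ii), applied to $g$ and to $g^{-1}$, would give two members of $\cL$ that strictly contain $K$ and intersect in $K$. This contradicts irreducibility. So all eigenvalues of $g$ have modulus $e^{t(g)}$, where $t(g)=\frac1m\ln|\det g|$. The map $t$ is a homomorphism. Let $H_0$ be its kernel.

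\emph{The group $H_0$ is bounded.} Suppose it is not. Choose a finite subset $\Sigma\subseteq H_0$, closed under inversion, that has the same invariant symmetric forms as $H_0$. A matrix group is bounded exactly when it preserves a positive definite form. So the group generated by $\Sigma$ is also unbounded.

Apply Fact~\ref{fact:distal} to this group, with $k$ as small as possible. Then $k\ge2$. Moreover, $Y_1$ has no invariant complement in $Y_2$, since otherwise we could omit $Y_1$ from the flag. The linear sections of $Y_2\to Y_2/Y_1$ form a Euclidean affine space under the Frobenius norm. The group acts on it by the isometries $p\mapsto gp\bar g^{-1}$, where $\bar g$ is the action on $Y_2/Y_1$. We write this action as $g\cdot p$. It has no fixed point.

Let $p_0$ minimize the quadratic function $f(p)=\EE_{g\in\Sigma}\|g\cdot p-p\|^2$. Then $f(p_0)>0$. Since $\Sigma$ is closed under inversion, the vanishing of the gradient gives $\EE_g[g\cdot p_0]=p_0$. Hence, for every word $u$,
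\[
\EE_{g\in\Sigma}\|ug\cdot p_0-p_0\|^2=\|u\cdot p_0-p_0\|^2+f(p_0).
\]
We can therefore append letters one at a time, each increasing the squared displacement by at least $f(p_0)/2$. Fixed-point arithmetic finds such letters in logspace, because the maps are isometries. Each letter changes the displacement by $O(1)$.

After $O(r^2N^2)$ letters we have prefixes $u_1,\dots,u_r$ with $\|u_i\cdot p_0-p_0\|=iN+O(1)$. Put $w_i=u_i^{-1}$. For $i\ne j$, the map $w_iw_j^{-1}$ displaces $p_0$ by at least $N-O(1)$, so its norm is $\Omega(N)$. For large $N$, all subwords and their inverses have norm at most $N^{3m}$. Claim~\ref{clm:sep} now gives adders, a contradiction.

\emph{The Jordan factors are homomorphisms.} For $g\in H$, write the multiplicative Jordan decomposition as
\[
g=e^{t(g)}U_ge^{Z_g}.
\]
Here $Z_g$ is nilpotent and commutes with $U_g$, and the powers of $U_g$ are bounded.

Let $g,h\in H$. The group $H/H_0$ is abelian, so $g^nhg^{-n}$ lies in the bounded set $H_0h$ for all $n\in\ZZ$. Hence $e^{nZ_g}he^{-nZ_g}$ is a bounded polynomial in $n$, and so it is constant. Thus $Z_g$ commutes with $h$, and therefore with $U_h$ and $Z_h$.

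Since $(gh)^n\in H_0g^nh^n$, it follows that $(U_gU_h)^n\in H_0U_g^nU_h^n$. So $U_gU_h$ has bounded powers and is semisimple. Uniqueness of the Jordan decomposition gives
\[
U_{gh}=U_gU_h,\qquad Z_{gh}=Z_g+Z_h .
\]
On $H_0$ we have $Z_g=0$ and $U_g=g$. If $g_1,\dots,g_s$ generate $H$, every member of $H$ lies in some coset $H_0g_1^{n_1}\cdots g_s^{n_s}$. So the maps $U_g$ form a bounded group. Let $\cC$ be its closure.

\emph{The shear is proportional to $t$.} If $Z_g=t(g)Z$ for one fixed $Z$ and all $g$, then $H$ is a dilation group and we are done. Suppose not. Since $Z_g$ vanishes whenever $t(g)$ does, there are $g,h\in H$ with
\[
t(g)>0>t(h),\qquad Z_g/t(g)\ne Z_h/t(h).
\]

Build a word in $g$ and $h$. Append $g$ when an approximation to the running sum of $t$ is negative, and append $h$ otherwise. This takes logspace and keeps the running sum bounded. The prefix $u_L$ of length $L$ then satisfies
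\[
Z_{u_L}=LZ_*+O(1),\qquad Z_*=\frac{|t(h)|Z_g+t(g)Z_h}{t(g)+|t(h)|}\ne0 .
\]
All these nilpotent maps commute. So each subword of length $L$ equals $e^{LZ_*}$ up to a factor that is bounded and has a bounded inverse. Put $w_i=u_{iN}$. Likewise $w_iw_j^{-1}$ equals $e^{(i-j)NZ_*}$ up to such a factor, so its norm is $\Omega(N)$ for $i\ne j$. For large $N$, all subwords and their inverses have norm at most $N^m$. Claim~\ref{clm:sep} again gives adders, a contradiction.
\end{proof}

\section{Special cases, and more general classes}
\begin{proof}[Proof of Corollary~\ref{cor:ex}]
In (i), the link of $W$ sends $K$ to $K+\ker W$. So every lattice in Definition~\ref{def:tame} contains the kernels, and the lattice they generate is closed under links. All moves are identity maps, so the holonomy groups are trivial.

In (ii), group the generalized eigenspaces of $g$ by the modulus of the eigenvalue, and let $\cL$ consist of all sums of the resulting spaces. On the space of modulus $\lambda$, write $g=\lambda Ue^{Z'}$. If $\lambda\ne1$, take $Z=Z'/\ln\lambda$. If $\lambda=1$ and there is no nontrivial Jordan block, take $Z=0$. This shows that the family is tame.

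Conversely, suppose that it is tame. Some power $g^k$ with $k\ge1$ fixes every member of the finite lattice $\cL$. For irreducible $K$, the map induced by $g^k$ on $V/K$ either is semisimple or has no eigenvalue of modulus one. Since $V$ embeds in the direct sum of these quotients, $g$ has no nontrivial Jordan block of modulus one.

In (iii), each of the two equations gives a tame family by (ii). The only line with a finite orbit under $\smat2102$ is the first axis, so $0$ is irreducible in every candidate lattice for the joint family. Its holonomy group contains $3I$, which forces $Z=0$. But $\smat2102$ is not semisimple, so this group is not a dilation group.
\end{proof}

Theorem~\ref{thm:main} treats each finite family separately, and its constants depend on the family. We do not give a procedure that decides tameness. The hardness half passes to any class of matrices that contains the $\Gamma$-matrices of a family that is not tame. The algorithm also covers some infinite families, because Lemma~\ref{lem:basic}(i) allows arbitrary polynomially bounded scale factors. For example, it solves $\Solve(\cG)$ in small space on all matrices with at most two nonzero entries per row.

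We do not classify elements that are not floating, such as an equation that confines a single vertex to a proper nonzero subspace of $V$. Their links need not induce isomorphisms between quotients of $V$, and both halves of our proof rely on these isomorphisms. Whether the dichotomy extends to such elements remains open.

\end{document}
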